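\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3.2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\begin{document}

\title{Weighted games with few shift-minimal winning vectors:\\ types of players, losing vectors and enumeration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A complete simple game is described by the sizes of its $t$ classes of equivalent players and by its $r$ shift-minimal winning vectors. We ask which pairs $(r,t)$ occur for weighted games. The answer is the pair $(1,1)$ and all pairs with $2\le t\le (r+1)^2$. Every complete game with more than $(r+1)^2$ types already fails $2$-trade robustness. We also prove that a weighted game has at most $r^2+r+1$ shift-maximal losing vectors, and that this bound is attained for every $r$. Finally, for fixed $r$, the number of weighted games with $n$ players is $\Theta(n^{r^2+3r})$ up to isomorphism.
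\end{abstract}

\section{Introduction}

Weighted games, known in threshold logic as threshold functions, are the simple games in which no trade of players turns a list of winning coalitions into a list of losing ones \cite{TZ}. Each weighted game is complete, that is, its players are totally preordered by desirability. Carreras and Freixas \cite{CF} showed that a complete game is determined by the sizes of its classes of equivalent players together with a matrix. This matrix has one column for each of the $t$ classes, or types, and one row for each of the $r$ shift-minimal winning vectors.

Freixas, Freixas and Kurz \cite{FFK} organize the problem of recognizing weighted games by the pair $(r,t)$, and ask for each pair how long the trades to be tested must be. We consider a question that comes before this one: \emph{for which pairs $(r,t)$ is there a weighted game at all?} For complete games $r$ puts no upper bound on $t$. As an example, take a body with $t$ ranks of two members each, and require for every $k$ the approval of at least $k$ members of the top $k$ ranks. This rule has $t$ types and a single shift-minimal winning vector.

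The case $r=1$ is well understood. The weighted games of this kind have been classified, see \cite[Theorem 3.3]{FK} and, in the language of hierarchical games, \cite{GHS}. They have at most four types, and their number is asymptotic to $n^4/12$ \cite{FK}. The remaining complete games with $r=1$ admit a trade of length two \cite[Theorem 5.3]{FFK}. Partida \cite{Pa} obtained parallel results for shifted matroids. For larger $r$ there are enumerations of complete games \cite{KT}, but we know of no earlier bound on the number of types of a weighted game in terms of $r$.

A third parameter is the number $s$ of shift-maximal losing vectors, which together with the $r$ winning ones give the linear inequalities that the weights must satisfy. De Keijzer, Klos and Zhang \cite{KKZ} showed that, for complete games, neither of $r$ and $s$ is polynomially bounded in terms of the other and $n$. For weighted games we find the exact maximum of $s$ as a function of $r$ alone. Table~\ref{tab} collects our results.

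\begin{table}[ht]
\caption{Weighted games with $r$ shift-minimal winning vectors. The last column gives the order of magnitude for fixed $r$ and $n\to\infty$.}\label{tab}
\centering
\medskip
\begin{tabular}{|c|c|c|c|}
\hline
 & largest $t$ & largest $s$ & number of games\\
 & (Theorem~\ref{T:pairs}) & (Theorem~\ref{T:ceilings}) & (Theorem~\ref{T:count})\\ \hline
$r=1$ & $4$ & $3$ & $n^{4}$\\
$r=2$ & $9$ & $7$ & $n^{10}$\\
$r=3$ & $16$ & $13$ & $n^{18}$\\
any $r$ & $(r+1)^2$ & $r^2+r+1$ & $n^{r^2+3r}$\\ \hline
\end{tabular}
\end{table}

Section~\ref{S:term} fixes the terminology and encodes coalitions as diagrams. Section~\ref{S:upper} bounds the number of types of a $2$-trade robust game, which also corrects two lemmas of \cite{FFK}. Section~\ref{S:pairs} constructs weighted games for all admissible pairs $(r,t)$. Losing vectors are treated in Section~\ref{S:ceil} and the enumeration in Section~\ref{S:count}. We close with some open problems and a conclusion.

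\section{Terminology and a description of coalitions by diagrams}\label{S:term}

\subsection{Complete games and trades}

A \emph{simple game} on $N=\{1,\dots,n\}$ is a family of \emph{winning} coalitions that contains $N$, does not contain $\emptyset$, and is closed under adding players. The other coalitions are \emph{losing}. The game is \emph{weighted}, written $[q;w_1,\dots,w_n]$ with $w_i\ge0$, if a coalition wins exactly when its weight is at least $q$. A \emph{vetoer} belongs to all winning coalitions, a \emph{passer} wins alone, and a \emph{null} player never changes the outcome.

We write $i\succsim j$ if replacing $j$ by $i$ never turns a winning coalition into a losing one. The game is \emph{complete} if $\succsim$ is total. All games below are complete and satisfy $1\succsim2\succsim\dots\succsim n$. Two different games with this numbering are not isomorphic \cite{CF}. The \emph{types} are the equivalence classes of $\succsim$, and $t$ is their number. The \emph{vector} of a coalition lists how many members it has of each type. Vectors are ordered by comparing all their partial sums. The minimal winning and the maximal losing vectors in this order are called \emph{shift-minimal winning} and \emph{shift-maximal losing}. Their numbers are $r$ and $s$.

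A \emph{trading transform} of length $j$ is a list $\langle X_1,\dots,X_j\mid Y_1,\dots,Y_j\rangle$ of coalitions in which each player occurs equally often on both sides. A game is \emph{$k$-trade robust} if there is no trading transform of length at most $k$ with all $X_i$ winning and all $Y_i$ losing. It is \emph{$k$-invariant trade robust} \cite{FM} if there is none in which, moreover, all $X_i$ have shift-minimal winning vectors. Weighted games are $k$-trade robust for all $k$.

\subsection{Diagrams}

For a coalition $S$ let $S(k)$ be the number of its members among the first $k$ players. A \emph{cell} is a pair of integers $(a,b)$ with $a\ge0$, $b\ge1$ and $a+b\le n$. It has \emph{column} $a$, \emph{row} $b$ and \emph{position} $a+b$. The \emph{diagram} of $S$ is the set of cells $(a,b)$ with $S(a+b)\ge b$, so it has $S(k)$ cells at position $k$. In words, $(a,b)$ is present if $S$ has a $b$th member and at most $a$ non-members precede that member.

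We say that $(a,b)$ \emph{forces} $(a',b')$ if $a\le a'$ and $b\ge b'$. The diagrams are exactly the sets of cells closed under forcing. \emph{From now on we identify a coalition with its diagram, and $\subseteq$, $\cup$, $\setminus$ refer to cells.} A diagram containing a winning diagram is winning.

A \emph{roof} is a minimal winning diagram and a \emph{ceiling} is a maximal losing one; the names are those of \cite{KKZ}. Among the coalitions with a given vector, the one that takes the last players of each type has the smallest diagram, and the one that takes the first players has the largest. For either choice, the order of vectors is inclusion of diagrams. Hence there are exactly $r$ roofs and $s$ ceilings.

A \emph{peak} of a diagram $I$ is a cell $p\in I$ that no other cell of $I$ forces, so that $I-p$ is a diagram. Removing a peak at position $k$ replaces the member $k$ by $k+1$, or deletes it if $k=n$. A cell $c\notin I$ is \emph{addable} to $I$ if $I+c$ is a diagram. A diagram is determined by its set $P(I)$ of peaks. The following facts about diagrams $I,J$ are immediate.
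\begin{itemize}
\item[(D1)] Distinct peaks of $I$ have distinct columns and distinct rows.
\item[(D2)] If $I\subseteq J$, then a peak of $J$ that lies in $I$ is a peak of $I$.
\item[(D3)] If $J\not\subseteq I$, then $J\setminus I$ contains a peak of $J$, and it contains a cell addable to $I$.
\item[(D4)] If $p=(a,b)\in P(J)$, then $P(J-p)\subseteq P(J)\cup\{(a+1,b),(a,b-1)\}$.
\end{itemize}
Let $\mathcal P$ denote the set of all cells that are peaks of at least one roof. The next lemma restates a condition of the parametrization in \cite{CF}.

\begin{lemma}\label{L:types}
For $k<n$, the players $k$ and $k+1$ have different types if and only if some cell of $\mathcal P$ has position $k$. In particular, $t\le|\mathcal P|+1$. Player $n$ is null if no cell of $\mathcal P$ has position $n$.
\end{lemma}

\begin{proof}
The types differ exactly when some winning $S$ has a peak $p$ at position $k$ with $S-p$ losing. For $k=n$ this condition says that $n$ is not null. A roof with a peak at position $k$ is such an $S$. Conversely, a roof contained in such an $S$ contains $p$, and has $p$ as a peak by (D2).
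\end{proof}

\subsection{Lifting a peak}

Let $X$ have the peaks $p_h=(a_h,b_h)$, where $a_1<\dots<a_m$ and $b_1<\dots<b_m$. Put $b_0=0$ and $a_{m+1}=n-b_m$. We call $p_h$ \emph{liftable} if $a_h>0$; only $p_1$ can fail to be liftable. For a liftable peak let $p_h^+=(a_h-1,b_h+1)$, a cell with the same position as $p_h$. Let $X^h$ be the smallest diagram containing $X$ and $p_h^+$. Then $p_h^+$ is a peak of $X^h$, and the new cells form the \emph{hook}
\[
H_h=X^h\setminus X=\{(a_h-1,b):b_{h-1}<b\le b_h+1\}\cup\{(a,b_h+1):a_h\le a<a_{h+1}\}.
\]
Thus $H_h$ lies in the union of column $a_h-1$ and row $b_h+1$. Consecutive hooks share one cell, and other pairs of hooks are disjoint.

For $j\ne h$ we say that $p_h$ \emph{covers} $p_j$ if $p_h^+$ forces $p_j$. This means that
\[
j=h-1\ \text{ and }\ a_j=a_h-1,\qquad\text{or}\qquad j=h+1\ \text{ and }\ b_j=b_h+1.
\]
Every peak $p_j\neq p_h$ not covered by $p_h$ remains a peak of $X^h$.

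\section{An upper bound on the number of types}\label{S:upper}

We need only one kind of trade. Trades of this kind are used for $r=1$ in \cite[Theorem 5.3]{FFK} and for shifted matroids in \cite{Pa}. When $r>1$, another roof can prevent the trade from succeeding, and our task is to count how often this can happen.

\begin{lemma}\label{L:trade}
Let $X$ be a roof of a $2$-trade robust game. Let $p_h\ne p_j$ be liftable peaks of $X$, neither of which covers the other. Then $X^h-p_j$ or $X^j-p_h$ is winning.
\end{lemma}

\begin{proof}
Both sides of
\[
\langle\, X^h-p_h^+,\ X^j-p_j^+\ \mid\ X^h-p_j,\ X^j-p_h\,\rangle
\]
have the same total number of cells at each position, so this is a trading transform. The two diagrams on the left contain $X$ and therefore win.
\end{proof}

\begin{example}
The Canadian amendment rule, as modelled in \cite{FFK}, has ten players and requires seven votes, including that of player $1$ or $2$. Its only roof has the peaks $(1,1)$ and $(3,7)$. Neither covers the other. The coalitions $X^1-p_2$ and $X^2-p_1$ have the vectors $(2,4)$ and $(0,8)$ and both lose, so the game is not weighted.
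\end{example}

A roof $Y\ne X$ \emph{supports} the liftable peak $p_h$ of the roof $X$ if $Y\subseteq X^h$. Let $\kappa(X,Y)$ be the number of peaks of $X$ supported by $Y$. The set $Y\setminus X$ is non-empty and lies in the hook of each such peak. Therefore
\begin{equation}\label{E:kappa}
\kappa(X,Y)\le2,\qquad\text{and}\qquad \kappa(X,Y)=2\ \Longrightarrow\ |Y\setminus X|=1 .
\end{equation}

\begin{lemma}\label{L:three}
Let $X$ be a roof of a $2$-trade robust game. Of any two liftable peaks of $X$ that are supported by no roof, one covers the other. Consequently,
\[
|P(X)|\le 3+\sum_{Y\ne X}\kappa(X,Y).
\]
\end{lemma}

\begin{proof}
If $X^h-p_j$ wins, it contains a roof other than $X$, which supports $p_h$. So the first claim follows from Lemma~\ref{L:trade}. Covering occurs only between consecutive peaks. Hence at most two liftable peaks are unsupported, and at most one further peak is not liftable.
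\end{proof}

Summing this inequality gives a quadratic bound on $|\mathcal P|$. To make it sharp we must deal with pairs of roofs for which $\kappa(X,Y)+\kappa(Y,X)>2$. Such roofs share almost all their peaks.

\begin{lemma}\label{L:close}
If $\kappa(X,Y)=2$ and $\kappa(Y,X)\ge1$, then $|P(X)\setminus P(Y)|+\kappa(Y,X)\le5$.
\end{lemma}

\begin{proof}
Let $J=X\cup Y$. By \eqref{E:kappa}, $X$ arises from $J$ by removing one peak. By (D4), at most two peaks of $X$ are not peaks of $J$. By (D2), a peak of $J$ that is not a peak of $Y$ lies in $X\setminus Y$. This set is contained in a hook of $Y$, so by (D1) there are at most two such peaks. If $\kappa(Y,X)=2$, there is at most one, again by \eqref{E:kappa}.
\end{proof}

\begin{theorem}\label{T:upper}
Every $2$-trade robust game satisfies $|\mathcal P|\le r^2+2r$, and hence $t\le(r+1)^2$.
\end{theorem}

\begin{proof}
Start with the set of all roofs. As long as it contains roofs $X,Y$ with $\kappa(X,Y)=2$ and $\kappa(Y,X)\ge1$, delete $X$ and call $Y$ its partner. Suppose that $k$ roofs are deleted and a set $\mathcal A$ of $\ell=r-k$ roofs remains. Any two roofs $X,Y\in\mathcal A$ satisfy $\kappa(X,Y)+\kappa(Y,X)\le2$. So Lemma~\ref{L:three} gives
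\begin{equation}\label{E:sum}
\sum_{Z\in\mathcal A}|P(Z)|\le 3\ell+\ell(\ell-1)+\sum_{Z\in\mathcal A,\ X\notin\mathcal A}\kappa(Z,X).
\end{equation}
For $k=0$ this is the required bound.

Let $k\ge1$. Restore the deleted roofs in reverse order. Each one returns when its partner is present, so by Lemma~\ref{L:close} it brings at most four new peaks. Each of the $\ell k$ terms of the last sum in \eqref{E:sum} is at most two. The roof $X$ deleted last has its partner $Y$ in $\mathcal A$, and its new peaks together with the term $\kappa(Y,X)$ amount to at most five instead of six. Hence
\[
|\mathcal P|\le \ell^2+2\ell+2\ell k+4k-1=r^2+2r-(k-1)^2 .
\]
The bound on $t$ follows from Lemma~\ref{L:types}.
\end{proof}

The winning coalitions in the trade of Lemma~\ref{L:trade} need not be shift-minimal. This can be repaired at a bounded cost.

\begin{corollary}\label{C:inv}
A complete game with $t>(r+1)^2$ is neither $2$-trade robust nor $(2t+2)$-invariant trade robust.
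\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{T:upper}. Its proof used robustness only through the conclusion of Lemma~\ref{L:trade}. So there are $X,h,j$ as in that lemma with $X^h-p_j$ and $X^j-p_h$ both losing. At each position $k$ these two diagrams together have $\sigma(k)\in\{0,1,2\}$ more cells than two copies of $X$.

Start from the list $\langle X,X\mid X^h-p_j,X^j-p_h\rangle$. For each position $k$ that occurs in $\mathcal P$, choose a roof $Z$ with a peak $p$ at position $k$. Append $\sigma(k)$ copies of $Z$ on the left and of $Z-p$ on the right. Then delete all null players from the right; none occur on the left. By Lemma~\ref{L:types} the length is at most $2t+2$, and the vectors on the two sides have equal sums. Two such lists of vectors can always be realized by a trading transform \cite[Lemma 4.1]{FFK}.
\end{proof}

\begin{remark}
Lemmas 6.4 and 6.5 of \cite{FFK} assert that $t$ can be increased by one while preserving $r$ and the length of the shortest invariant trade, respectively the shortest trade, whenever that length is at least three. Apply them seven times to the games with $(r,t)=(2,3)$ in Lemma 6.1 (for $m\ge23$) and in Section 7 of that paper. This would give games with $(r,t)=(2,10)$ that contradict Corollary~\ref{C:inv}. The argument given there overlooks that a vector of the enlarged game may lose solely because of the new type. Accordingly, the entries of \cite[Table 3]{FFK} with $t>(r+1)^2$ should read ``not weighted''.
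\end{remark}

\section{The pairs $(r,t)$ attained by weighted games}\label{S:pairs}

We first construct games with many types. They are built in $r$ stages, and stage $j$ provides one roof with up to $2j+1$ new peaks.

Put $\alpha_0=\delta_0=0$. For $1\le i\le r$ choose integers
\begin{equation}\label{E:par}
\begin{gathered}
\alpha_{i-1}<\tau_{i,r}<\tau_{i,r-1}<\dots<\tau_{i,i+1}<\alpha_i,\\
\delta_{i-1}<\lambda_{i,i}<\lambda_{i,i+1}<\dots<\lambda_{i,r}<\beta_i<\delta_i,
\end{gathered}
\end{equation}
with $\alpha_i\ge\alpha_{i-1}+2$ and $\delta_i\ge\beta_i+2$, and let $n>\alpha_r+\delta_r$. The cells of \emph{stage} $j$ are
\[
e_j=(\alpha_j,\delta_j),\qquad f_j=(\alpha_j-1,\beta_j+1),
\]
\[
u_{i,j}=(\alpha_{i-1},\lambda_{i,j})\ \ (1\le i\le j),\qquad v_{i,j}=(\tau_{i,j},\beta_i)\ \ (1\le i<j).
\]
In total there are $r^2$ cells $u_{i,j}$ and $v_{i,j}$. Let $K$ be any subset of them. The \emph{defining cells} of $X_j$ are the cells of $K$ of stage at most $j$, the cells $e_1,\dots,e_j$, and $f_j$. Let $X_j$ be the smallest diagram containing them. In the game $G_K$ a coalition wins if it contains some $X_j$.

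\begin{lemma}\label{L:constr}
The game $G_K$ is weighted, its roofs are $X_1,\dots,X_r$, and $\mathcal P=K\cup\{e_j,f_j:1\le j\le r\}$. It has $2r+1+|K|$ types.
\end{lemma}

\begin{proof}
\emph{Roofs and types.} Both coordinates increase strictly along the list
\[
u_{1,j},\ v_{1,j},\ u_{2,j},\ \dots,\ v_{j-1,j},\ u_{j,j},\ f_j,\ e_j ,
\]
so none of these cells forces another. Each defining cell of $X_j$ of stage $l<j$ is forced by a different cell, belonging to this list: $u_{i,l}$ by $u_{i,j}$, $v_{i,l}$ by $v_{i,j}$, and $e_l$ by $u_{l+1,j}$. Hence every defining cell of stage $j$ is a peak of $X_j$. Conversely, every peak of $X_j$ is a defining cell.

Let $l<j$. The cells of the list with column less than $\alpha_l$ have row at most $\beta_l$, so $f_l\notin X_j$. Also $e_j\notin X_l$, because $X_l$ has no row beyond $\delta_l$. Thus the $X_j$ are pairwise incomparable. They are therefore the roofs, and $\mathcal P$ is as stated.

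The positions increase strictly along $u_{i,i},\dots,u_{i,r},v_{i,r},\dots,v_{i,i+1},f_i,e_i$, and from $e_i$ to $u_{i+1,i+1}$. So all positions are distinct and less than $n$. Lemma~\ref{L:types} gives $t=2r+1+|K|$.

\emph{Weightedness.} List $\mathcal P$ stage by stage. Within stage $j$ put the cells of $K$ first, then $e_j$, then $f_j$. The \emph{target} of a cell is its row, except that the target of $f_j$ is $\beta_j$. For a coalition $S$ consider the sequence of values $S(k)$, where $k$ runs through the positions of the listed cells. We claim that $S$ wins exactly when this sequence is lexicographically greater than the sequence of targets.

If the sequences are equal, $S$ contains no $f_j$ and loses. Otherwise let the first difference occur at a cell $c$ of stage $j$. Then $S$ contains no $f_l$, and so no $X_l$, with $l<j$.

Suppose that the value is below the target. Then $c\ne f_j$, since otherwise $S$ contains $e_j$, which forces $(\alpha_j,\beta_j)$. So $c$ lies in every $X_l$ with $l\ge j$ but not in $S$, and $S$ loses.

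Suppose that the value is above the target. We cannot have $c=u_{i,j}$. Indeed, $S(\alpha_{i-1}+\delta_{i-1})=\delta_{i-1}$, by the agreement at $e_{i-1}$ or trivially for $i=1$, and this gives $S(\alpha_{i-1}+\lambda_{i,j})\le\lambda_{i,j}$. We cannot have $c=v_{i,j}$ either, since the agreement at $f_i$ gives $S(\tau_{i,j}+\beta_i)\le S(\alpha_i+\beta_i)=\beta_i$. If $c=e_j$, then $S$ contains $(\alpha_j-1,\delta_j+1)$, which forces both $e_j$ and $f_j$. If $c=f_j$, then $S$ again contains both. In either case $S\supseteq X_j$, which proves the claim.

If $k$ is the position of a listed cell that is followed by $g$ further cells, put $d_k=(n+1)^g$. Put $d_k=0$ for the other $k$. Give player $i$ the weight $\sum_{k\ge i}d_k$. The weight of $S$ is then $\sum_kd_kS(k)$, which is its sequence read in base $n+1$. So $G_K$ is weighted.
\end{proof}

\begin{example}\label{Ex:nine}
For $r=2$ and $n=14$, with all four optional cells in $K$, the smallest parameters give
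\[
P(X_1)=\{(0,1),(1,4),(2,5)\},\qquad P(X_2)=\{(0,2),(1,3),(2,6),(3,8),(4,9)\}.
\]
The members of $X_1$ are $1,3,4,5,7$ and those of $X_2$ are $1,2,4,6,7,8,10,11,13$. The game has nine types, and one representation is
\[
[207;\,76,42,38,38,34,21,21,4,2,2,2,1,1,0].
\]
Both roofs have weight $207$. There are seven ceilings, each of weight $206$.
\end{example}

\begin{theorem}\label{T:pairs}
For positive integers $r$ and $t$ the following are equivalent:
\begin{itemize}
\item[(i)] some weighted game has $r$ shift-minimal winning vectors and $t$ types;
\item[(ii)] some $2$-trade robust game has these parameters;
\item[(iii)] $(r,t)=(1,1)$ or $2\le t\le(r+1)^2$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). Since $t=1$ forces $r=1$, Theorem~\ref{T:upper} shows that (ii) implies (iii). Assume (iii). A symmetric game realizes $(1,1)$, and Lemma~\ref{L:constr} realizes every $t$ with $2r+1\le t\le(r+1)^2$. It remains to treat $2\le t\le2r$.

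For $\rho\ge1$ take $\rho+1$ players of weight $2$, $2\rho$ players of weight $1$, and the quota $2\rho+1$. This game has two types, no vetoer and no passer. A coalition whose weight exceeds the quota still wins after dropping a light member or, if it has none, after exchanging a heavy member for a light one. So the shift-minimal winning vectors are $(x,2\rho+1-2x)$ for $1\le x\le\rho$, and the parameters are $(\rho,2)$.

Adding a vetoer to a game without vetoers changes $(r,t)$ to $(r,t+1)$ and leaves a game without passers. Adding a passer to a game without passers creates the single new shift-minimal winning vector $(1,0,\dots,0)$. It changes $(r,t)$ to $(r+1,t+1)$ and leaves a game without vetoers. Both operations preserve weightedness. Alternating them realizes $(\rho+k,2k+2)$ and $(\rho+k,2k+3)$ for every $k\ge0$. Now take $k=\lfloor t/2\rfloor-1$ and $\rho=r-k$.
\end{proof}

\section{The number of shift-maximal losing vectors}\label{S:ceil}

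In this section the game is weighted. We read off its ceilings from a lexicographic ordering of its roofs. This is in the spirit of the method of Peled and Simeone \cite{PS}, who obtain the maximal losing coalitions of a complete game from a sorted list of the minimal winning ones. Inequalities between the sizes of two families separated by a hyperplane, for the componentwise order, appear in \cite{BEGKM}. Here the objects to be sorted by weight are the cells.

Fix a representation with $w_1\ge\dots\ge w_n\ge w_{n+1}=0$. Give a cell $c$ at position $k$ the weight $d(c)=w_k-w_{k+1}\geq 0$. The weight $w(I)$ of a coalition is the total weight of its cells. Order the cells by non-increasing weight, breaking ties arbitrarily; \emph{earlier} and \emph{later} refer to this order. For diagrams we write $I<J$ if the earliest cell on which they differ belongs to $J$. This total order extends inclusion.

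\begin{lemma}\label{L:lex}
If $I$ loses, $J$ wins and $I\subseteq J$, then there is a roof $Y\subseteq J$ with $Y>I$.
\end{lemma}

\begin{proof}
Pass from $I$ to $J$ by adding one cell at a time. Let $I'$ be the first winning diagram, $y$ the last cell added to reach it, and $Y\subseteq I'$ a roof. Since $w(I')-d(y)<q$, the roof $Y$ contains every cell of $I'$ of weight at least $d(y)$. So it contains $y\notin I$ and all cells of $I$ earlier than $y$.
\end{proof}

A \emph{node} is a pair $(\pi,c)$, where $c$ is a cell and $\pi$ is a set of cells earlier than $c$. A diagram \emph{passes through} the node if $\pi$ is the set of its cells earlier than $c$. The diagrams that pass through the node and contain $c$ form an interval of the order $<$, and so do those that pass through it and omit $c$.

A node is \emph{marked} if some roof passing through it has $c$ as a peak. It is \emph{branching} if two roofs pass through it, one containing $c$ and one omitting $c$. Read as $0/1$ words along the order of the cells, the roofs are the $r$ leaves of a binary tree. So exactly $r-1$ nodes are branching. Let $\mu$ be the number of marked nodes.

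\begin{lemma}\label{L:mu}
We have $s=\mu-(r-1)$.
\end{lemma}

\begin{proof}
We first show that every branching node $(\pi,c)$ is marked. Let the roofs $X\ni c$ and $Y\not\ni c$ pass through it. Remove from $X$ all cells other than $c$ that force $c$, and call the resulting diagram $I$. The removed cells are not in $Y$, hence not in $\pi$. So $I$ and $I\cup Y$ both pass through the node and have $c$ as a peak. If $I=X$ we are done. Otherwise $I$ loses, and Lemma~\ref{L:lex} gives a roof $Z$ with $I<Z\subseteq I\cup Y$. This roof passes through the node and contains $c$, which is a peak of $Z$ by (D2).

It remains to match the ceilings with the marked nodes that are not branching. Let $\nu=(\pi,c)$ be such a node, marked by the roof $X$. Let $L_\nu$ be the union of all diagrams that pass through $\nu$ and omit $c$; one of them is $X-c$. If $L_\nu$ were winning, Lemma~\ref{L:lex} would give a roof $Y$ with $X-c<Y\subseteq L_\nu$, and $\nu$ would be branching. So $L_\nu$ loses. By the definition of $L_\nu$, no cell addable to it is later than $c$. Adding any addable cell therefore gives weight at least $w(X-c)+d(c)\ge q$, and $L_\nu$ is a ceiling. Since $L_\nu+c=L_\nu\cup X$ is a diagram, $c$ is the latest cell addable to $L_\nu$. Thus $L_\nu$ determines $\nu$.

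Conversely, let $L$ be a ceiling, $c$ its latest addable cell, and $\nu=(\pi,c)$ the node through which $L$ passes. By (D3), every diagram that passes through $\nu$ and omits $c$ is contained in $L$. So $\nu$ is not branching. Lemma~\ref{L:lex} gives a roof $Y$ with $L<Y\subseteq L+c$. It passes through $\nu$ and has $c$ as a peak. Hence $\nu$ is marked and $L=L_\nu$.
\end{proof}

One cell can occur in several marked nodes, so the next lemma does not follow from Theorem~\ref{T:upper}.

\begin{lemma}\label{L:marked}
We have $\mu\le r^2+2r$.
\end{lemma}

\begin{proof}
Number the roofs so that $X_1>X_2>\dots>X_r$. Call a peak $p$ of $X_i$ \emph{private} if no $X_l$ with $l>i$ both has $p$ as a peak and agrees with $X_i$ on all cells earlier than $p$. If $\varphi_i$ is the number of private peaks of $X_i$, then $\mu=\sum_i\varphi_i$. We compare this sum with $\sum_{i=1}^r(2i+1)=r^2+2r$.

Fix $X=X_i$, with peaks $p_1,\dots,p_m$ numbered by columns as before. Call $p_h$ \emph{ordinary} if it is liftable and fails to cover some later peak of $X$. Of two liftable peaks that are not ordinary, the earlier covers the later, so they are consecutive. Hence at most three peaks are not ordinary.

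Let $p_h$ be ordinary, and let $p_j$ be the latest peak that it does not cover. Then $X-p_j$ loses, while $X^h-p_j$ wins because $d(p_h^+)=d(p_h)\ge d(p_j)$. By Lemma~\ref{L:lex} we can choose a roof $Y$ with
\begin{equation}\label{E:Y}
X-p_j<Y\subseteq X^h-p_j .
\end{equation}
There are two cases.
\begin{itemize}
\item[(a)] $Y>X$. Then $p_h$ is supported by one of $X_1,\dots,X_{i-1}$.
\item[(b)] $Y<X$. Then $Y$ agrees with $X$ on all cells earlier than $p_j$. Consider a peak of $X$ that differs from $p_h$ and $p_j$ and is not covered by $p_h$. It is earlier than $p_j$, so it lies in $Y$. It is a peak of $X^h$, so it is a peak of $Y$. Hence it is not private. The only possible private peaks are thus $p_h$, $p_j$ and those covered by $p_h$, and $\varphi_i\le4$.
\end{itemize}
If (a) holds for all ordinary peaks, then $\varphi_i\le m\le3+\sum_{l<i}\kappa(X_i,X_l)\le2i+1$. We conclude that $\varphi_1\le4$ and that, for $i\ge2$,
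\begin{equation}\label{E:phi}
\varphi_i\le2i+1,\quad\text{with equality only if }\kappa(X_i,X_1)=2 .
\end{equation}
This proves the lemma unless $\varphi_1=4$. In that case it suffices to find $l\ge2$ with $\varphi_l\le2l$.

So let $X=X_1$ and $\varphi_1=4$. Then $m\ge4$ and there is an ordinary peak. Case (b) holds for every ordinary peak $p_h$. So $p_h$ covers both its neighbours, and the private peaks are exactly $p_{h-1},p_h,p_{h+1},p_j$. It follows that any two ordinary peaks are consecutive. There are thus at most two of them, and $m\le5$.

Take the smallest $h$ for which $p_h$ is ordinary, with $p_j$ and $Y=X_l$ as in \eqref{E:Y}. Suppose that $\varphi_l=2l+1$. Then $Y$ has at least five peaks, and $X\setminus Y=\{p_j\}$ by \eqref{E:phi} and \eqref{E:kappa}. By (D1), at most two peaks of $Y$ lie in column $a_h-1$ or row $b_h+1$. This column and this row together contain $H_h$, $p_{h-1}$ and $p_{h+1}$. Any other peak of $Y$ is a peak of $X-p_j$ by (D2). It is not $p_h$, since $p_h$ is private and earlier than $p_j$. By (D4) it is one of the remaining $m-4$ peaks of $X$, or one of $(a_j+1,b_j)$ and $(a_j,b_j-1)$. So $Y$ has at most $m$ peaks. This forces $m=5$, and $(a_j,b_j-1)$ must be a peak of $Y$.

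But if $m=5$, then $p_{h+1}$ is ordinary as well. So $p_{h+2}$ is private and is covered by $p_{h+1}$, which gives $j=h+2$ and $b_j-1=b_{h+1}$. The cell $p_{h+1}\in Y$ then forces the different cell $(a_j,b_j-1)$, a contradiction.
\end{proof}

\begin{theorem}\label{T:ceilings}
Every weighted game satisfies
\[
t-r\ \le\ s\ \le\ r^2+r+1 .
\]
For every $r\geq 1$ there is a weighted game for which both inequalities are equalities.
\end{theorem}

\begin{proof}
Each cell of $\mathcal P$ occurs in a marked node. So Lemmas~\ref{L:types} and~\ref{L:marked} give $t-1\le|\mathcal P|\le\mu\le r^2+2r$, and Lemma~\ref{L:mu} yields both inequalities. The two bounds coincide when $t=(r+1)^2$, which occurs by Theorem~\ref{T:pairs}.
\end{proof}

The dual game, in which a coalition wins if the remaining players lose, is again weighted. It has the same types, and $r$ and $s$ are exchanged. Hence weighted games also satisfy the sharp bounds $r\le s^2+s+1$ and $t\le(s+1)^2$.

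\section{Enumeration for a fixed number of shift-minimal winning vectors}\label{S:count}

There are $2^n-1$ complete games with $n$ players and $r=1$, one for each non-empty diagram. Only about $n^4/12$ of them are weighted \cite{FK}. We now determine the exponent for every $r$.

\begin{theorem}\label{T:count}
Fix $r\ge1$. As $n\to\infty$, the number of non-isomorphic weighted games with $n$ players and $r$ shift-minimal winning vectors is $\Theta(n^{r^2+3r})$. The same holds for $2$-trade robust games. The implied constants depend on $r$.
\end{theorem}

\begin{proof}
For the lower bound use $G_K$ with $|K|=r^2$. The parameters in \eqref{E:par} form two increasing chains, of lengths $r(r+1)/2$ and $r(r+1)/2+2r$. Any two such chains of positive even integers less than $n/2$ are admissible. This gives $\Omega(n^{r^2+3r})$ choices. Sorting $\mathcal P$ by position recovers the parameters, so different choices give different games.

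For the upper bound consider a $2$-trade robust game. A column or row is \emph{used} if it contains a cell of $\mathcal P$. A used column $a$ is \emph{free} if $a>0$ and column $a-1$ is not used. A used row $b$ is \emph{free} if row $b+1$ is not used.

Suppose that both the column and the row of a peak $p_h$ of a roof $X$ are free. Then $p_h$ is liftable and covers no other peak. It is also unsupported: by (D3), a supporting roof would have a peak in $H_h$, hence in column $a_h-1$ or row $b_h+1$. By Lemma~\ref{L:three}, each roof has at most one such peak. So the total number of free columns and free rows is at most $|\mathcal P|+r$, which is at most $r^2+3r$ by Theorem~\ref{T:upper}.

There are thus $O(n^{r^2+3r})$ choices for the free columns and rows. Every used column is within distance $r^2+2r$ of $0$ or of a free column, and every used row is within that distance of a free row. Once the free columns and rows are chosen, $\mathcal P$ therefore lies in a known set whose size is bounded in terms of $r$. The game is determined by $r$ subsets of that set.
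\end{proof}

\section{Open problems}

Theorem~\ref{T:count} gives only the order of magnitude.

\begin{question}
For fixed $r\ge2$, is the number of weighted games asymptotic to $c_r\,n^{r^2+3r}$ for some constant $c_r$? Does the proportion of weighted games among the $2$-trade robust ones tend to one?
\end{question}

The proof of Theorem~\ref{T:ceilings} uses the weights throughout, whereas Theorem~\ref{T:upper} needs only trades of length two.

\begin{question}
Does $s\le r^2+r+1$ hold for all $2$-trade robust games?
\end{question}

Finally, the invariant trades in Corollary~\ref{C:inv} may be longer than two.

\begin{question}
For given $r\ge2$, how many types can a $2$-invariant trade robust game have?
\end{question}

\section{Conclusion}

In a weighted game the number $r$ of shift-minimal winning vectors bounds the other two parameters, whatever the number of players. There are at most $(r+1)^2$ types and at most $r^2+r+1$ shift-maximal losing vectors. A single family of lexicographic voting rules attains both bounds and, for fixed $r$, makes up a positive proportion of all weighted games with $r$ shift-minimal winning vectors as $n$ grows. In particular, a complete game whose matrix has $r$ rows and more than $(r+1)^2$ columns is not weighted, whatever the entries of the matrix.

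\end{document}
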